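# SKETCHING RANK-ONE TENSORS TO HIGH ACCURACY IN CONSTANT TIME PER ROW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-one tensor with $q$ modes of length $d$ is described by $dq$ numbers. The fastest known $\ell_2$ sketches of optimal dimension spend about $q^2$ operations per row on such an input. We show that this factor can be avoided at high accuracy, though not by constructions of the known kind.

- We give a linear $\ell_2$ estimation sketch of dimension $O(\epsilon^{-2}\log\frac1\delta)$ that can be applied to a rank-one tensor in time $O((\epsilon^{-2}+\mathrm{poly}(dq))\log\frac1\delta)$. Once $\epsilon$ is below a fixed inverse polynomial in $dq$, this is $O(1)$ arithmetic operations per row. The decoder is nonlinear and runs in polynomial time.
- Every sketch that contracts the modes along one fixed tree needs $q^2\epsilon^{-2}\log\frac1\delta$ operations, up to logarithmic factors and for sufficiently many modes, whatever its decoder.
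- A sketch that uses one random tree still needs $q^{2-O(1/\log d)}/\log q$ operations at constant accuracy.

The main tool is a structural fact: the marginal of any unit tensor on a small random fraction of its modes is close, in Frobenius norm, to a matrix with a tensor-train description of polynomial size.

## 1 INTRODUCTION

Linear sketches let several servers estimate the norm of a sum while sending only short messages. When a server holds its whole input, it can use the structure of that input to compute its message quickly. The paper *Sketching Faster than Dimension Times Update Time*, which we cite as [SF], asks when this can be done in linear time with no loss in sketching dimension.

One of its results concerns rank-one tensors $x_1\otimes\cdots\otimes x_q$ with $x_i\in\mathbb R^d$, which arise from polynomial kernels and product distributions. Theorem 3.2 of [SF] states an $O(dq)$ application time for $\ell_2$ estimation and point queries when $\epsilon\ge d^{-1/4}$. The construction shortens each mode and then calls the recursive sketch of Ahle et al. (2020). That sketch performs about $q$ merges, each in dimension $q/\epsilon^2$, because the errors of the merges add up. The resulting cost of $q^2/\epsilon^2$ is hidden by $dq$ only while $q$ and $1/\epsilon$ are small.

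The tensor has $d^q$ entries, so sketching remains useful for far smaller $\epsilon$. There the sketch is longer than the input, and linear time should mean constant time per row. Is this possible, or must every row pay for all the merges?

We show that it is possible for sufficiently small $\epsilon$. The decoder can learn enough about the tensor to predict most of the error made at each merge and subtract it. The lower merges can then be shared among many rows. This works for every tensor, provided that the modes are grouped at random. We also prove that a sketch built on one fixed grouping cannot avoid the quadratic factor.

## 2 PRELIMINARIES

Throughout, $d,q\ge2$, $\epsilon,\delta\in(0,\frac12)$, and $\mu=\epsilon^{-2}\ln\frac1\delta$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and trace norms.

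**Problem 2.1.** (Tensor norm estimation) Construct a random linear map $S$ and a decoder that, for every $T\in(\mathbb R^d)^{\otimes q}$, obtains a $(1\pm\epsilon)$ approximation to $\|T\|$ from $S$ and $ST$ with probability at least $1-\delta$.

**Running time.** Correctness is required for all tensors, while application time is measured on a rank-one tensor given by its factors. Arithmetic has unit cost, and the random choices are stored in advance. For decoding, symmetric eigendecomposition is treated as a polynomial-time primitive.

**Marginals.** For $B\subseteq[q]$, arrange $T$ as a matrix $M$ whose rows are indexed by the modes in $B$. The *marginal* on $B$ is $\rho_B=MM^\top$. It is positive semidefinite with trace $\|T\|^2$. An operator $O$ on the modes in $B$ is extended by the identity on the others, so $\langle T,OT\rangle=\operatorname{tr}(O\rho_B)$.

**Tensor trains.** A tensor train of rank $K$ has entries $A_1(i_1)\cdots A_\ell(i_\ell)$, where each factor is a matrix with at most $K$ rows and columns.

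**Tree sketches.** A *tree sketch* is specified by a binary tree whose leaves are the modes. Each leaf applies a linear map to its factor. Each internal node applies a bilinear map to the vectors of its children, and the root outputs the sketch. The maps may have any joint distribution. If node $v$ outputs $r_v$ numbers, the *cost* is $\sum_v r_v$. This charges only for writing the intermediate vectors. Repetitions on the same tree form one tree sketch, and their costs add.

**Accurate maps.** A random matrix $Z$ is *$\kappa$-accurate* if $\mathbb E Z^\top Z=I$ and $\operatorname{Var}\|Zu\|^2\le\kappa$ for every unit vector $u$.

**Fact 2.2.** *Let $Z$ be $\kappa$-accurate.*

*(a) $\operatorname{Var}\langle Zu,Zu'\rangle\le\kappa\|u\|^2\|u'\|^2$.*

*(b) $Z\otimes I$ is $\kappa$-accurate. The composition of $Z$ with an independent $\kappa'$-accurate map is $((1+\kappa)(1+\kappa')-1)$-accurate.*

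*(c) $\mathbb E\|MZ^\top ZM^\top-MM^\top\|_F^2\le\kappa\|M\|_F^4$.*

*(d) For symmetric $X$, $\mathbb E\|ZXZ^\top\|_F^2\le\|X\|_F^2+\kappa\|X\|_*^2$.*

*Proof.* Part (a) follows by polarization, and (c) is (a) applied to pairs of rows. For (b), apply Minkowski's inequality to the slices, and note that the bounds $\mathbb E\|Zu\|^4\le(1+\kappa)\|u\|^4$ multiply. For (d), diagonalize $X=\sum_a\lambda_au_au_a^\top$ and apply (a) to $\|ZXZ^\top\|_F^2=\sum_{a,b}\lambda_a\lambda_b\langle Zu_a,Zu_b\rangle^2$. ∎

**Steps.** Let $t\ge2$ be a power of two. A *step* of dimension $t$ is either a fully random CountSketch with $t$ rows, or a *merge* $\mathbb R^t\otimes\mathbb R^t\to\mathbb R^t$ given by
$$e_a\otimes e_b\mapsto\sigma_a\sigma'_b\,e_{\pi(a)\oplus\pi'(b)}.$$
Here the signs and the permutations $\pi,\pi'$ are uniform and independent, and $\oplus$ is bitwise XOR. The Walsh–Hadamard transform applies a merge to $y\otimes y'$ in $O(t\log t)$ time. This is TensorSketch (Pagh, 2013) with injective hash functions.

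**Fact 2.3.** *If $P$ is a step of dimension $t$ and $X$ is symmetric, then $\operatorname{tr}((P^\top P-I)X)$ has mean zero and variance at most $8\|X\|_F^2/t$. In particular, $P$ is $(8/t)$-accurate.*

*Proof.* For CountSketch the variance is $\frac2t\sum_{a\ne a'}X_{aa'}^2$. In a merge, distinct pairs $(a,b)$ and $(a',b')$ can collide only if $a\ne a'$ and $b\ne b'$. They then collide with probability $1/(t-1)$. The distinct monomials $\sigma_a\sigma_{a'}\sigma'_b\sigma'_{b'}$ are centered and orthonormal, and each multiplies four entries of $X$. The variance is therefore at most $4\|X\|_F^2/(t-1)$. ∎

**Chain sketches.** Given an ordered list of modes and $\kappa\le1$, apply a CountSketch of dimension $t=\Theta(q/\kappa)$ to each mode and merge from left to right. By the facts above, this *chain sketch* is $\kappa$-accurate. Its application time is $O(dq+qt\log t)$. On an empty list it is the scalar $1$.

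## 3 OUR RESULTS

### 3.1 NORM ESTIMATION AND APPLICATIONS

**Theorem 3.1.** *There is an absolute constant $C$ such that Problem 2.1 has a solution with sketching dimension $O(\mu)$, application time*
$$O\Big(\big(\epsilon^{-2}+(dq)^C\big)\log\tfrac1\delta\Big),$$
*and decoding time $O(\mu(dq)^C)$. In particular, the application time is $O(\mu)$ when $\epsilon\le(dq)^{-C/2}$.*

Dimension $\Omega(\mu)$ is necessary when $d^q\ge64\mu$ (see Section 5). In that range, and for $\epsilon\le(dq)^{-C/2}$, both the dimension and the time are therefore optimal among all linear sketches. The constant $C$ is large, and we do not improve earlier bounds at moderate accuracy.

**Corollary 3.2.** *With the same bounds, any fixed entry of $T$ can be estimated to additive error $\epsilon\|T\|$ with probability $1-\delta$.*

### 3.2 LOWER BOUNDS FOR TREE SKETCHES

**Theorem 3.3.** *Let $\epsilon\le\frac1{10}$, $\delta\le\frac1{100}$ and $b=\lceil\log_d(64q^3\mu)\rceil$. A tree sketch that solves Problem 2.1, with the tree and the dimensions $r_v$ fixed in advance, has cost at least*
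$$\frac{\mu}{32}\Big\lfloor\frac q{2b}\Big\rfloor^2 .$$

Take $\epsilon=(dq)^{-C/2}$, $\delta=\frac1{100}$ and $q$ large. Then Theorem 3.1 is faster than every such sketch by a factor $\Omega(q^2/\log^2q)$, and by $\Omega(q^2)$ if $d\ge q$. The construction in [SF] uses a fixed tree, so Theorem 3.3 also shows that its $O(dq)$ bound requires a restriction on $q$.

Randomizing the tree does not restore $O(dq)$ time.

**Theorem 3.4.** *Suppose that a tree sketch, whose tree and dimensions may be random, always has cost at most $R$ and solves Problem 2.1 with $\epsilon=\frac1{10}$ and $\delta=\frac1{100}$. Then $R=\Omega(q^{2-C'/\log d}/\log q)$ for an absolute constant $C'$.*

Both lower bounds allow arbitrary decoders. Neither applies to general arithmetic circuits, or to sketches that combine several different trees, as ours does.

### 3.3 ADDITIONAL RELATED WORK

Fast tensor sketching began with Pagh (2013) and Pham & Pagh (2013). At constant failure probability, the sketch of Ahle et al. (2020) takes time $O(dq+q^2\epsilon^{-2}\log(q/\epsilon))$. Up to logarithmic factors, this is the best previous bound that we know. Tensor-train sketches, analyzed recently by Cazeaux et al. (2026) and Camaño et al. (2026), also use a fixed tree. Ma & Solomonik (2022) prove cost lower bounds for Gaussian network embeddings that satisfy a sufficient condition for accuracy. Theorem 3.3 makes no assumption on the maps. Theorem 3.4 exploits the near-orthogonality of product vectors, which Meyer et al. (2025) use against Kronecker queries.

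Several of our ingredients have precedents. Handling a heavy part separately so that the remainder becomes cheap is the approach of [SF] to $F_p$ estimation, and of Hutch++ (Meyer et al., 2021) to trace estimation. Our allocation of repetitions follows multilevel Monte Carlo (Giles, 2008). The sequential truncation in Appendix B adapts a method from the learning of matrix product states (Cramer et al., 2010; Bakshi et al., 2025). Lemma A.1 is an approximate, vector-valued form of Friedgut's (2008) spectral argument for $t$-intersecting families.

Lemma A.3 is in the spirit of the quantum de Finetti theorems of Brandão & Harrow (2013). It approximates by tensor trains in Frobenius norm, and its error depends only on the fraction of modes retained.

## 4 NORM ESTIMATION AND APPLICATIONS

**Warm-up: predicting the error of a step.** Suppose that a step $P$ acts on a group of modes with marginal $\rho$. It changes the squared norm by exactly $\operatorname{tr}((P^\top P-I)\rho)$. A decoder that knows an approximation $\hat\rho$ can subtract $\operatorname{tr}((P^\top P-I)\hat\rho)$. By Fact 2.3, the remaining variance is $O(\|\rho-\hat\rho\|_F^2/t)$.

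Only the large eigenvalues of $\rho$ matter here. For a fixed group of modes, their eigenvectors can be arbitrary, and there is too much to learn. For a random group they have short descriptions.

**The random tree.** Let $w=2^h$ be the least power of two with $w\ge100dq^2$. Place each mode in one of $w$ slots, uniformly and independently. The space of a slot is the tensor product of its modes, or $\mathbb R$ if it is empty. The slots are the leaves of a complete binary tree of depth $h$. Let $\rho_v$ be the marginal on the modes below node $v$.

Two modes share a slot with probability at most $1/400$. In that case the algorithm gives up and outputs zero. For the analysis, we define all maps for every placement.

**Lemma 4.1.** *There is a linear side sketch, of dimension and application time $\mathrm{poly}(dq)$, with the following property. For each unit tensor $T$ there are symmetric matrices $\hat\rho_v$, determined by $T$, the placement and the randomness of the side sketch, such that:*

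*(i) Every node $v$ of depth $j$ satisfies $\|\rho_v-\hat\rho_v\|_*\le3$ and $\mathbb E\|\rho_v-\hat\rho_v\|_F^2\le100\cdot16^{-j}$.*

*(ii) With probability at least $0.98$, no two modes share a slot and a $\mathrm{poly}(dq)$-time decoder finds every $\hat\rho_v$. Each is given as a matrix in a basis of $\mathrm{poly}(dq)$ tensor trains of rank $\mathrm{poly}(dq)$, in slot order.*

*Multiplying $T$ by $\lambda$ multiplies the decoder's outputs by $\lambda^2$.*

The proof occupies Appendices A and B. We now deduce the main theorem.

**The main sketch.** For $0\le j<h$, put $t_j=2\cdot32^j$ and define a random map $\Phi_j$ as follows. At each node of depth $j$, apply a CountSketch of dimension $t_j$ to each child, and then merge the two results. Thus $\Phi_j$ consists of $3\cdot2^j$ independent steps, and $\Phi_0\cdots\Phi_{h-1}T\in\mathbb R^2$.

Let $n$ be a multiple of $128^h=w^7$, and put $n_j=n/128^j$. Apply $n_{h-1}$ independent copies of $\Phi_{h-1}$ to $T$. For $j=h-2,\dots,0$, feed each result of level $j+1$ to $128$ independent copies of $\Phi_j$. Level $j$ then has $n_j$ copies. The main sketch consists of the final vectors $y_1,\dots,y_n\in\mathbb R^2$. Its steps are independent of the side sketch.

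**Lemma 4.2.** *If no two modes share a slot, the main sketch can be applied to a rank-one tensor in $O(n)$ time.*

*Proof.* Each result of level $j$ is a product of $2^j$ vectors, which we store separately. One copy of $\Phi_j$ takes time
$$O\big(2^j(t_{j+1}+t_j\log t_j)\big)=O\big((j+1)64^j\big).$$
This includes the bottom level, since $d\le t_h:=2\cdot 32^h$. The total is $O(n\sum_j(j+1)2^{-j})=O(n)$. ∎

**The estimator.** Consider a step $P$ in some copy of $\Phi_j$. Let $v$ be the node on which it acts, which has depth $j+1$ for a CountSketch and depth $j$ for a merge. Let $Z$ be the composition of the earlier steps that carry the modes below $v$ to the input of $P$. Define
$$\Gamma_P=\operatorname{tr}\big((P^\top P-I)Z\hat\rho_vZ^\top\big),\qquad
F=\frac1n\sum_{i=1}^n\|y_i\|^2-\sum_{j=0}^{h-1}\frac1{n_j}\sum_{P\text{ in level }j}\Gamma_P .$$

**Lemma 4.3.** *If $\|T\|=1$, then $\mathbb E(F-1)^2=O(1/n)$.*

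*Proof.* Condition on the placement and on all the matrices $\hat\rho_v$. Order the steps level by level from the bottom, with each merge after its two CountSketches.

Fix a step $P$ in level $j$, with $v$ and $Z$ as above, and write $\rho_v=MM^\top$ as in Section 2. Just before $P$, the tensor in its copy is $ZMW^\top$, where $W$ collects the earlier steps on the other modes. The maps $Z$ and $W$ are independent. By Facts 2.2(b) and 2.3, both are $\kappa_j$-accurate, where
$$\kappa_j=\prod_{i\ge j}(1+8/t_i)^{3\cdot2^i}-1=O(16^{-j}).$$

The change in squared norm caused by $P$, minus $\Gamma_P$, equals $\operatorname{tr}((P^\top P-I)X_P)$, where
$$X_P=ZM(W^\top W-I)M^\top Z^\top+Z(\rho_v-\hat\rho_v)Z^\top .$$
All results of a level have equally many descendants, so the changes telescope:
$$F-1=\sum_j\frac1{n_j}\sum_{P\text{ in level }j}\operatorname{tr}\big((P^\top P-I)X_P\big).\tag{1}$$
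The matrix $X_P$ depends only on earlier steps. Hence the terms of (1) are martingale differences.

By Fact 2.2(c), the first term of $X_P$ has expected squared Frobenius norm at most $\kappa_j\mathbb E\|ZM\|_F^4\le\kappa_j(1+\kappa_j)$. By Fact 2.2(d), the second has expected squared Frobenius norm at most $\|\rho_v-\hat\rho_v\|_F^2+9\kappa_j$. Removing the conditioning and using Lemma 4.1(i) gives $\mathbb E\|X_P\|_F^2=O(16^{-j})$. Fact 2.3 and (1) now yield
$$\mathbb E(F-1)^2\le\sum_j\frac{3\cdot2^j}{n_j}\cdot\frac8{t_j}\cdot O(16^{-j})=O\Big(\frac1n\sum_j2^{-j}\Big).\qquad∎$$

**Proof of Theorem 3.1.** It suffices to obtain failure probability $1/4$ and then take the median of $O(\log\frac1\delta)$ independent repetitions. Choose $C_1\ge7$ so that $w^{C_1}$ bounds the dimension and application time of the side sketch.

If $\epsilon^{-2}<w^{C_1}$, use a chain sketch with $\kappa=\epsilon^2/100$, followed by a CountSketch with $O(\epsilon^{-2})$ rows. This takes $\mathrm{poly}(dq)$ time and is correct by Chebyshev's inequality.

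Otherwise use the side sketch together with the main sketch, with a sufficiently large $n=\Theta(\epsilon^{-2})$. The dimension and application time are $O(\epsilon^{-2})$. By homogeneity we may assume $\|T\|=1$. Lemma 4.3 gives $|F-1|\le\epsilon$ with probability at least $0.9$. With probability at least $0.98$, the decoder has the matrices that define $F$. It outputs $\sqrt{\max(F,0)}$.

To evaluate $\Gamma_P$, the decoder must apply $Z$ and $PZ$ to tensor trains in slot order. Every node is an interval of slots. For each node, store the sketch of the corresponding part of the train, for every pair of boundary indices. The table of a parent is obtained from those of its children by summing over the shared index. This takes $\mathrm{poly}(dq)$ time for each of the $O(n)$ steps $P$. ∎

### 4.1 POINT QUERIES AND COMMUNICATION

**Proof of Corollary 3.2.** We use polarization, as in [SF]. An independent copy of the sketch gives $\lambda\in[\frac12\|T\|,2\|T\|]$. If $\lambda=0$, return zero. Otherwise, for a multi-index $i$,
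$$T_i=\frac{\|T+\lambda e_i\|^2-\|T-\lambda e_i\|^2}{4\lambda}.$$
The tensor $e_i$ has rank one, so the decoder can form the sketches of $T\pm\lambda e_i$. Estimating both norms gives error $O(\epsilon\|T\|)$. Rescaling $\epsilon$ and $\delta$ by constants completes the proof. ∎

In the coordinator model, a server holding $N$ rank-one terms sends $O(\mu)$ numbers. When $\epsilon\le(dq)^{-C/2}$, it computes them in $O(N\mu)$ time.

## 5 LOWER BOUNDS FOR TREE SKETCHES

**Cutting the tree.** Given $b$, put $k=\lfloor q/2b\rfloor$. For $j=1,\dots,k$, choose a lowest node $v_j$ with at least $b$ unassigned leaves below it, and assign those leaves to a block $B_j$. Then $b\le|B_j|<2b$, so all $k$ rounds are possible. The nodes $v_j$ are distinct, and the leaves below $v_j$ consist of $B_j$ and some earlier blocks. Write $r_j=r_{v_j}$.

**Proof of Theorem 3.3.** Assume $k\ge1$. Let $g_j$ be independent centered Gaussian tensors on the blocks $B_j$, with covariance $I/d^{|B_j|}$. Let $T$ be their tensor product with a fixed unit tensor on the unassigned modes. Define $T'$ in the same way, with every $g_j$ multiplied by $e^a$, where $a=4\epsilon/k$.

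Since $d^{|B_j|}\ge64q^3\mu$, the chi-squared tail bound gives
$$\Pr\Big[\big|\|g_j\|^2-1\big|>\frac\epsilon{2k}\Big]\le2\exp\Big(-\frac{d^{|B_j|}\epsilon^2}{32k^2}\Big)\le\frac\delta k .$$
Thus each of $\|T\|\le e^{\epsilon/2}$ and $\|T'\|\ge e^{7\epsilon/2}$ holds with probability at least $1-\delta$. The sketch therefore distinguishes the two distributions with error at most $2\delta$ on each. By the Bretagnolle–Huber inequality, the relative entropy between the laws of $(S,ST)$ and $(S,ST')$ is at least $\ln\frac1{8\delta}\ge\frac12\ln\frac1\delta$.

For the upper bound, fix all the maps. The input is a product across the cut at each $v_j$, so the vector $z_j$ computed at $v_j$ is well defined. The sketch is a function of $z_1,\dots,z_k$. Moreover, $z_j$ is a linear image of the $j$th Gaussian, under a matrix determined by $z_1,\dots,z_{j-1}$.

Given those earlier vectors, the two laws of $z_j$ are therefore centered Gaussians of rank at most $r_j$ that differ by the scaling $e^a$. Their relative entropy is at most $r_j(a+\frac12(e^{-2a}-1))\le r_ja^2$. The chain rule and data processing give
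$$\tfrac12\ln\tfrac1\delta\le\frac{16\epsilon^2}{k^2}\sum_jr_j ,$$
which is the claim. ∎

The same argument with a single block containing all modes applies to any linear sketch. It gives the standard bound of $\mu/32$ rows when $d^q\ge64\mu$, $\epsilon\le\frac1{10}$ and $\delta\le\frac1{100}$.

The input above is chosen to match the tree. Theorem 3.4 needs an input that does not depend on the tree, and is proved in Appendix C.

## REFERENCES

- [SF] *Sketching faster than dimension times update time.* Manuscript.
- Ahle, Kapralov, Knudsen, Pagh, Velingker, Woodruff, Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
- Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell, Tang. Learning the closest product state. STOC, 2025.
- Brandão, Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
- Camaño, Epperly, Meyer, Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
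- Cazeaux, Dupuy, Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
- Cramer et al. Efficient quantum state tomography. Nature Communications, 2010.
- Friedgut. On the measure of intersecting families, uniqueness and stability. Combinatorica, 2008.
- Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- Ma, Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. NeurIPS, 2022.
- Meyer, Musco, Musco, Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
- Meyer, Swartworth, Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. ICML, 2025.
- Pagh. Compressed matrix multiplication. ACM Transactions on Computation Theory, 2013.
- Pham, Pagh. Fast and scalable polynomial kernels via explicit feature maps. KDD, 2013.

## A MARGINALS ON RANDOM SETS OF MODES

A direction that is light in one marginal can contribute to a heavy direction once more modes are added. We show that this is rare when the added modes are random.

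**Lemma A.1.** *Let $D$ contain each element of a set of size at most $q$ independently with probability $\beta\le\frac14$. Let $v(D)$ be vectors with $|\langle v(D),v(D')\rangle|\le\eta$ whenever $|D\cap D'|\le7$. Then*
$$\|\mathbb Ev(D)\|^2\le512\beta^8\,\mathbb E\|v(D)\|^2+22q^7\eta .$$

*Proof.* The case $\beta=0$ is immediate. Otherwise expand $v$ in the $\beta$-biased Fourier basis, and let $g(z)=\sum_A\|\hat v(A)\|^2z^{|A|}$. Then $g(0)=\|\mathbb Ev\|^2$, and $|g(z)|\le\mathbb E\|v\|^2$ for complex $|z|\le1$.

Put $z_0=-\beta/(1-\beta)$ and $u=\beta(1-\beta)y$. Writing out the Fourier coefficients gives
$$g(z_0+y)=\sum_{D,D'}\langle v(D),v(D')\rangle\prod_l\omega(1_{l\in D},1_{l\in D'}),$$
where $\omega(1,1)=u$, $\omega(1,0)=\omega(0,1)=\beta-u$ and $\omega(0,0)=1-2\beta+u$. Let $c_m$ be the coefficient of $y^m$.

Pairs with $|D\cap D'|\ge8$ contribute a multiple of $y^8$. The four weights have absolute sum at most $1+|y|$, so the other pairs contribute at most $e\eta$ in absolute value on $|y|=1/q$. Cauchy's estimate gives $|c_m|\le e\eta q^m$ for $m\le7$.

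Since $|z_0|\le\frac13$, Cauchy's estimate on $|y|=\frac23$ also gives $|c_m|\le(\frac32)^m\mathbb E\|v\|^2$ for every $m$. Evaluating at $y=-z_0\le\frac43\beta$, we obtain
$$g(0)\le8e\eta q^7+\mathbb E\|v\|^2\sum_{m\ge8}(2\beta)^m .\qquad∎$$

**Lemma A.2.** *Let $\|T\|=1$, and let $L$ be an orthogonal projection on a set of modes $A$ with $\|L\rho_AL\|_{\rm op}\le\theta$. If $D$ and $D'$ are sets of modes outside $A$, then*
$$\|\rho_{A\cup D}\,L\,\rho_{A\cup D'}\|_{\rm op}\le\big(\theta d^{|D\cap D'|}\big)^{1/2}.$$

*Proof.* Put $K=A\cup(D\cap D')$. Take spectral decompositions $\rho_{A\cup D}=\sum_a\lambda_au_au_a^\top$ and $\rho_{A\cup D'}=\sum_b\lambda'_bu'_bu_b'^\top$. Reshape $u_a$ and $u'_b$ into matrices $U_a$ and $U'_b$ with rows indexed by $K$. Then
$$\sum_a\lambda_aU_aU_a^\top=\sum_b\lambda'_bU'_bU_b'^\top=\rho_K .$$

The operator $(u_au_a^\top)L(u'_bu_b'^\top)$ first contracts with $u'_b$. It then maps the modes $D\setminus D'$ to the modes $D'\setminus D$ by $U_b'^\top LU_a$, and finally tensors with $u_a$. Its norm is therefore at most $\|U_b'^\top LU_a\|_F$. By the triangle and Cauchy–Schwarz inequalities, the square of the norm in the lemma is at most
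$$\sum_{a,b}\lambda_a\lambda'_b\|U_b'^\top LU_a\|_F^2=\|L\rho_KL\|_F^2 .$$

The matrix $L\rho_KL$ is positive semidefinite with trace at most $1$. It has $d^{|D\cap D'|}$ diagonal blocks, and they sum to $L\rho_AL$. Each block thus has norm at most $\theta$. Hence $\|L\rho_KL\|_F^2\le\|L\rho_KL\|_{\rm op}\le\theta d^{|D\cap D'|}$. ∎

Now fix an interval of $\ell=\beta w$ slots, with $\frac1w\le\beta\le\frac14$. Let $A_i$ be the set of modes in its first $i$ slots. Put $B=A_\ell$ and $\theta=w^{-25}$.

**Lemma A.3.** *Let $\|T\|=1$ and $\Pi_0=I$. For $1\le i\le\ell$, let $\Pi_i\preceq\Pi_{i-1}$ be an orthogonal projection on the modes $A_i$, determined by $A_1,\dots,A_i$ and by randomness independent of the placement. Suppose that $L_i=\Pi_{i-1}-\Pi_i$ always satisfies $\|L_i\rho_{A_i}L_i\|_{\rm op}\le\theta$. Then*
$$\mathbb E\|\rho_B-\Pi_\ell\rho_B\Pi_\ell\|_F^2\le48\beta^4 .$$

*Proof.* Fix the independent randomness. The $L_i$ are mutually orthogonal projections with sum $I-\Pi_\ell$. Put $v_i=L_i\rho_BT$. Then
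$$\|\rho_B-\Pi_\ell\rho_B\Pi_\ell\|_F^2\le2\operatorname{tr}\big((I-\Pi_\ell)\rho_B^2\big)=2\sum_i\langle L_iT,v_i\rangle.\tag{2}$$
Orthogonality also gives $\sum_i\|L_iT\|^2\le1$ and $\sum_i\|v_i\|^2\le1$.

Write $\mathbb E_i$ for expectation given $A_1,\dots,A_i$. Under this conditioning $L_i$ is fixed, and $D=B\setminus A_i$ contains each remaining mode independently with probability $(\ell-i)/(w-i)\le\beta$. By Lemma A.2, the vectors $v(D)=L_i\rho_{A_i\cup D}T$ satisfy the hypothesis of Lemma A.1 with $\eta=(\theta d^7)^{1/2}$. Since $dq^2\le w$, we have $q^7\eta\le w^{-9}$. Therefore
$$\sum_i\mathbb E\|\mathbb E_iv_i\|^2\le512\beta^8+22w^{-8}\le534\beta^8 .$$
In the expectation of (2), we may replace $v_i$ by $\mathbb E_iv_i$. Cauchy–Schwarz then bounds that expectation by $2\sqrt{534}\,\beta^4\le48\beta^4$. ∎

## B RECOVERING THE MARGINALS

**Proof of Lemma 4.1.** At depths $0$ and $1$, take $\hat\rho_v=0$, which satisfies (i). For the other nodes, let $\theta=w^{-25}$ and $\gamma=\theta/(16w^2)$. We choose $\kappa$ below to be a sufficiently small inverse polynomial in $w$.

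**The side sketch.** Consider each node of depth at least $2$ and each prefix of its slots, with set of modes $A$. Store $Y=GMG'^\top$, where $M$ is $T$ arranged with rows indexed by $A$. Here $G$ and $G'$ are fresh $\kappa$-accurate chain sketches. The map $G$ reads $A$ in slot order, breaking ties by index. The map $G'$ reads the complement in the original order, so it does not depend on how the complement is placed.

Also store one $\kappa$-accurate chain sketch of $T$ in the original order, and let $\tau$ be its squared norm. There are at most $w^2$ prefixes in all, so the total dimension and application time are $\mathrm{poly}(dq)$.

For fixed unit vectors $u,u'$, estimate $u^\top\rho_Au'$ by $(Gu)^\top YY^\top(Gu')$. This equals $\langle G'a,G'a'\rangle$, where $a=M^\top G^\top Gu$ and $a'=M^\top G^\top Gu'$. Fact 2.2(a), applied to the columns of $M$, gives $\mathbb E\|a-M^\top u\|^2\le\kappa$, and likewise for $a'$. Applying it also to $G'$ bounds the expected absolute error of the estimate by
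$$\sqrt\kappa(1+\kappa)+2\sqrt\kappa+\kappa\le5\sqrt\kappa.\tag{3}$$

**The decoder.** Process the slots of a node in order, starting from $\Pi_0=I$. At slot $i$:

1. Let $V_i$ be the range of $\Pi_{i-1}$ on the modes $A_{i-1}$, tensored with the space of the slot.
2. Use the estimates above to form an approximation $\hat H_i$ to the compression $H_i$ of $\rho_{A_i}$ to $V_i$.
3. Let $\Pi_i$ project onto the eigenvectors of $\hat H_i$ with eigenvalue above $\tau\theta/4$. Give up if there are more than $16/\theta$ of them.

After the last slot, return $\hat\rho_v=\Pi_\ell\hat H_\ell\Pi_\ell$. Each new basis is expressed in terms of the previous basis and one slot. The bases therefore consist of tensor trains of rank at most $16/\theta$, and the decoder runs in polynomial time. It has the stated homogeneity.

**An idealized decoder.** To define $\hat\rho_v$ on every outcome, make two substitutions. Replace $\tau$ by $1$ if $\tau\notin[\frac12,2]$, and replace $\hat H_i$ by $H_i$ if $\|\hat H_i-H_i\|_{\rm op}>\gamma$. The threshold then always lies in $[\theta/8,\theta/2]$.

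On the discarded subspace, the quadratic form of $H_i$ is at most $\theta/2+\gamma\le\theta$ on unit vectors. On the retained subspace it is at least $\theta/8-\gamma\ge\theta/16$, so $\operatorname{rank}\Pi_i\le16/\theta$. Consequently
$$\|\hat\rho_v-\Pi_\ell\rho_v\Pi_\ell\|_*\le16\gamma/\theta=w^{-2}.$$
This gives the trace-norm bound in (i). The projection $\Pi_i$ depends on the placement only through $A_1,\dots,A_i$, so Lemma A.3 applies with $\beta=2^{-j}$. It gives $\mathbb E\|\rho_v-\hat\rho_v\|_F^2\le96\beta^4+2w^{-4}\le100\beta^4$, completing (i).

Finally, suppose that no two modes share a slot. Then $\dim V_i\le16d/\theta$, and, given the placement, $V_i$ is independent of the fresh maps used at slot $i$. By (3), Markov's and Chebyshev's inequalities, and a union bound, the probability of any substitution is at most
$$4\kappa+w^2\cdot\frac{5\sqrt\kappa\,(16d/\theta)^2}{\gamma}.$$
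This is below $0.01$ for $\kappa=w^{-C_2}$ with a large constant $C_2$. When there is no substitution, the two decoders agree. This proves (ii). ∎

## C THE LOWER BOUND FOR RANDOM TREES

All maps in this section are extended complex-linearly.

**Lemma C.1.** *Let $\xi$ be a tensor product of $s\ge1$ independent uniform unit vectors in $\mathbb C^d$. Let $\sigma$ be positive semidefinite with trace $1$ and rank at most $r\le d^s/2$. Then $Q=d^s\xi^*\sigma\xi$ satisfies $\mathbb E\sqrt Q\le1-C_0^{-s}/r$, for an absolute constant $C_0$.*

*Proof.* For one uniform unit vector $x$ and a Hermitian matrix $H$, put $\phi_H=d\,x^*Hx$. Then
$$\mathbb E\phi_H^2=\frac d{d+1}\big((\operatorname{tr}H)^2+\|H\|_F^2\big)\ge\tfrac23\|H\|_F^2,\qquad\|\phi_H\|_4\le3\|\phi_H\|_2 .$$
The second inequality follows from hypercontractivity for Gaussian quadratic forms, since the length and direction of a Gaussian vector are independent. Both inequalities tensorize: the first is a bound on singular values, and the second tensorizes by Minkowski's inequality.

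Apply them to $\sigma-I/d^s$, whose squared Frobenius norm is at least $1/r-d^{-s}\ge1/(2r)$. This gives
$$\mathbb E(Q-1)^2\ge\frac{(2/3)^s}{2r},\qquad\|Q-1\|_4\le3^s\|Q-1\|_2 .$$
By the Paley–Zygmund inequality, $(Q-1)^2\ge(2/3)^s/(8r)$ with probability at least $\frac9{16}81^{-s}$. Since $\mathbb EQ=1$, we have
$$1-\mathbb E\sqrt Q=\tfrac12\mathbb E(\sqrt Q-1)^2\ge\tfrac1{18}\mathbb E\min\{1,(Q-1)^2\},$$
and the claim follows. ∎

**Proof of Theorem 3.4.** Assume $R\le q^2$. Let $x$ be a tensor product of $q$ independent uniform unit vectors in $\mathbb C^d$. Let $T_0$ be an independent centered real Gaussian tensor with covariance $I/d^q$, and put $T_1=T_0+100\operatorname{Re}x$.

We have $\|T_0\|\le10$ with probability at least $0.99$. Since $x$ has a uniform phase, $\|\operatorname{Re}x\|\ge1/\sqrt2$ with probability at least $\frac12$. The estimate therefore exceeds $30$ with probability at most $0.02$ on $T_0$, and at least $0.48$ on $T_1$. Hence some fixed outcome $S$ of the sketch gives total variation distance at least $0.46$ between $ST_0$ and $ST_1$.

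Orthonormalize the rows of $S$, which changes only the map at the root. There are $m\le q^2$ rows. The usual bound for a shifted Gaussian gives
$$0.46\le50\,d^{q/2}\,\mathbb E\|Sx\|.\tag{4}$$

Cut this tree as in Section 5, with $b=\lceil\log_d(2q^2)\rceil$. Let $N_j$ be the expectation of $\|Sx\|^2$ given the factors in $B_1,\dots,B_j$, so that $N_0=m/d^q$. Given the earlier blocks, $N_j$ is a positive semidefinite form in the product vector on $B_j$, with mean $N_{j-1}$. It depends on that vector only through the output of $v_j$, so its rank is at most $r_j$.

Apply Lemma C.1 to each block in turn, and use $\sum_j1/r_j\ge k^2/R$. This gives
$$\mathbb E\|Sx\|\le\mathbb E\sqrt{N_k}\le\sqrt{m/d^q}\,\exp\big(-C_0^{-2b}k^2/R\big).$$
Together with (4), it follows that $R\ge k^2/(C_0^{2b}\ln(110q))$.

If $k\ge1$, then $k\ge q/(4b)$, so $R\ge q^2/(2^{O(b)}\log q)$. If $k=0$, then $q<2b$ and the same bound follows from $R\ge1$. Since $b\le1+3\log_dq$, the theorem follows. ∎
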